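\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nn}{\mathbf{N}}
\newcommand{\suu}{\mathbin{\mathbf{S}}}
\newcommand{\ee}{\mathbf{E}}
\newcommand{\jj}{\mathbf{J}}
\newcommand{\cc}{\mathbf{C}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\last}{\mathit{last}}
\newcommand{\cont}{\mathit{cont}}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Thm}{\mathrm{Th}}
\newcommand{\Un}{\mathrm{Un}}

\begin{document}

\title{Linear Non-Transitive Temporal Logic, Spectra of Inference Rules, Complexity of Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Spectra of Rules in Non-Transitive Temporal Logic}
\institute{}
\maketitle

\begin{abstract}
In Rybakov's logic $LTL_{Past,m}$ the operation Since looks back at most $m$ steps. We fix a formula or a rule, let $m$ vary, and ask which sets of values of $m$ can be singled out. Theoremhood of a formula gives exactly the ultimately periodic sets. Admissibility of a rule without coefficients gives exactly the sets that are context-sensitive in binary notation. Admissibility of a rule with coefficients gives exactly the sets in $\Pi_2^E$, the second universal level of the exponential hierarchy with linear exponent. For each fixed $m$, admissibility with an unrestricted number of coefficients is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete, and the same holds for the logic of Next alone. The intersection of all the logics $LTL_{Past,m}$ is decidable, but admissibility of coefficient-free rules in it is $\Pi^0_1$-complete.
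\end{abstract}

\noindent{\bf Keywords:} non-transitive time, admissible rules, coefficients, unification, spectra, deciding algorithms

\section{Introduction}

An agent remembers only so much of the past, and one expects the laws of its reasoning to depend on how much. Rybakov \cite{r14,r16} made this precise with the logics $LTL_{Past,m}$. They have the operations Next and Since, both directed to the past, and Since inspects only the last $m$ steps. The number $m$ is called the \emph{measure of intransitivity}. Several knowledge operations are definable in these logics, and the main theorem of \cite{r14} states that each of them is decidable with respect to admissible rules. Rules with coefficients are listed there among the open problems.

Algorithms for admissibility go back to Rybakov's solution of Friedman's problem \cite{r84}. Ghilardi \cite{gh} connected the subject with unification, and the linear temporal logic LTL was treated in \cite{r08}. Je\v{r}\'abek \cite{je} found the complexity of admissibility with coefficients (parameters) for many transitive modal logics. Chagrov \cite{ch} constructed a decidable logic with undecidable admissibility. Further examples are K with the universal modality (Wolter and Zakharyaschev \cite{wz}) and, by a recent preprint of Pawlowski \cite{pa}, K itself.

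Two other lines of work are close to ours. Van Gool, Marti and Sweering (see \cite{vg}) proved that unifiability with coefficients is decidable in the logic of Next, by describing the graphs that receive a homomorphism from a de Bruijn graph. To our knowledge, the best upper bound so far was doubly exponential time and the exact complexity was not known. In verification, an unknown delay is known to be able to store counters. This gives undecidability for parametric timed automata (Alur, Henzinger and Vardi \cite{ahv}, Bene\v{s} et al.\ \cite{bbls}) and for parametric LTL with exact delays (Alur et al.\ \cite{aelp}).

This paper asks a question which seems not to have been considered: \emph{for which measures $m$ is a given rule admissible?} We call this set the \emph{spectrum} of the rule, by analogy with the spectra of first-order sentences (cf.\ Jones and Selman \cite{js}). For each $m$, Since is definable from Next, so one might expect spectra to be simple. We show that
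\begin{itemize}
\item the spectra of formulas are the ultimately periodic sets (Theorem \ref{tform});
\item the spectra of rules without coefficients are the context-sensitive sets (Theorem \ref{tcs});
\item the spectra of rules with coefficients are the $\Pi_2^E$ sets (Theorem \ref{tcoef}).
\end{itemize}
For instance, some single rule is admissible exactly when $m$ is prime.

The third result is the main technical one. Its upper bound rests on a criterion in which only pairs of vertices and words of polynomial length have to be inspected. Its lower bound makes a unifier evaluate an $\exists\forall$ second-order sentence. The same arguments give the exact complexity for fixed $m$, and for the logic of Next, when the number of coefficients is unrestricted (Theorem \ref{tcompl}).

We first fix notation, define the models and treat formulas. After a short motivation we give the deciding algorithms, and then construct rules with prescribed spectra. We finish with applications to agents whose span of memory is unknown. No result of \cite{r14,r16,vg} is used in the proofs.

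\section{Preliminary information}

Formulas are built from propositional letters by the Boolean operations, the unary operation $\nn$ and the binary operation $\suu$. There are infinitely many letters of each of two sorts, \emph{variables} and \emph{coefficients}. A substitution replaces variables by formulas and leaves coefficients unchanged.

A \emph{rule} is an expression $\rr=\varphi/\psi$; several premisses are joined by conjunction. It is \emph{admissible} in a logic $L$ if $\sigma\varphi\in L$ implies $\sigma\psi\in L$ for every substitution $\sigma$. A formula $\varphi$ is \emph{unifiable} if $\sigma\varphi\in L$ for some $\sigma$. For consistent $L$ this means that $\varphi/\bot$ is not admissible.

A \emph{history} over a finite alphabet $B$ is a left-infinite word $s=\dots s_{-2}s_{-1}s_0$. We write $sb$ for the result of appending the symbol $b$. A function of histories is \emph{local} if it depends only on a suffix of some fixed length.

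Let $X$ be a set of positive integers. We call $X$ \emph{context-sensitive} if $m\in X$ can be recognized in nondeterministic space $O(\log m)$, that is, if the binary notations of its elements form a context-sensitive language. We put $X\in\Sigma_2^E$ if
\[ m\in X\iff\exists x\,\forall y\;T(m,x,y), \]
where $x,y$ are bit strings of length polynomial in $m$ and $T$ is decidable in time polynomial in $m$. In binary notation this is the class $\mathrm{NE}^{\mathrm{NP}}$. The complements of these sets form $\Pi_2^E$. For decision problems we write $\Sigma_2^{\exp}=\mathrm{NEXP}^{\mathrm{NP}}$, and $\Pi_2^{\exp}$ for the dual class.

We use four known results.
\begin{enumerate}
\item[(F1)] Context-sensitive sets are closed under complement \cite{im,sz}.
\item[(F2)] A first-order definable set of finite words is effectively regular \cite{bu}. Hence its set of lengths is effectively ultimately periodic.
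\item[(F3)] A word of length at least $p+p'-1$ with periods $p$ and $p'$ has period $\gcd(p,p')$ \cite{fw}.
\item[(F4)] The set of true sentences
\[ \exists R\subseteq\mathcal P(n)\ \forall Y\subseteq\mathcal P(n)\ \exists t_1,\dots,t_l\subseteq n\ \theta \]
is $\Sigma_2^{\exp}$-complete \cite[Theorem 2.3]{je}. Here $n=\{0,\dots,n-1\}$ is given in unary and $\theta$ is a Boolean combination of atoms $i\in t_j$, $t_j\in R$, $t_j\in Y$.
\end{enumerate}

\section{Models with non-transitive time, spectra}

Throughout, $m\ge1$. The points of the frame $\cf_m$ are the natural numbers, and $a+1$ is the moment just before $a$.

\begin{definition}
Under a valuation on $\cf_m$, the formula $\nn\alpha$ is true at $a$ if $\alpha$ is true at $a+1$. The formula $\alpha\suu\beta$ is true at $a$ if, for some $c\in[a,a+m]$, $\beta$ is true at $c$ and $\alpha$ is true throughout $[a,c)$. The logic $L_m=LTL_{Past,m}$ consists of the formulas true at all points under all valuations.
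\end{definition}

A rule $\varphi/\psi$ is \emph{valid} in $\cf_m$ if every valuation making $\varphi$ true everywhere makes $\psi$ true everywhere. Valid rules are admissible. We sometimes apply the same truth clauses to valuations on $\mathbb Z$. Put
\[ \Diamond\alpha:=\top\suu\alpha,\qquad \Box\alpha:=\neg\Diamond\neg\alpha,\qquad \ee\alpha:=\neg\Diamond\alpha\wedge\nn\Diamond\alpha. \]
Thus $\ee\alpha$ is true at $a$ iff the least point $c\ge a$ satisfying $\alpha$ is $a+m+1$.

Given a finite set $Q$ of letters and a valuation, the \emph{history of $a$} is the history $s$ over $2^Q$ in which $s_{-i}$ is the set of letters of $Q$ true at $a+i$.

\begin{lemma}\label{lloc}
For fixed $m$, the properties of a point expressible by formulas in the letters $Q$ are exactly the local properties of its history. Each of them is expressible without $\suu$.
\end{lemma}

\begin{proof}
The value at $a$ of a formula of temporal depth $d$ is determined by the valuation on $[a,a+dm]$. Conversely, a local property is a Boolean combination of formulas $\nn^iq$ with $q\in Q$. \qed
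\end{proof}

\begin{definition}
The {\bf spectra} of a formula $\varphi$ and of a rule $\rr$ are the sets
\begin{align*}
\Thm(\varphi)&=\{m:\varphi\in L_m\}, & \Un(\varphi)&=\{m:\varphi\text{ is unifiable in }L_m\},\\
\Val(\rr)&=\{m:\rr\text{ is valid in }\cf_m\}, & \Adm(\rr)&=\{m:\rr\text{ is admissible in }L_m\}.
\end{align*}
\end{definition}

\begin{theorem}\label{tform}
The sets $\Thm(\varphi)$ are exactly the ultimately periodic sets of positive integers. A finite description of $\Thm(\varphi)$ is computable from $\varphi$.
\end{theorem}

\begin{proof}
Let $\varphi$ have depth $d$. If $\varphi$ is refutable, it is refutable at $0$, and only the points below $(d+1)(m+1)$ matter. Code a valuation on these points by a word of length $m+1$ with tracks $0,\dots,d$, placing the point $j(m+1)+i$ on track $j$ at position $i$. Order and successor of points are first-order definable in this word, uniformly in $m$. So is the relation $c\in[a,a+m]$: for $a=(j,i)$ and $c=(j',i')$ it says that either $j'=j$ and $i'\ge i$, or $j'=j+1$ and $i'<i$. Hence the codes of refuting valuations form a first-order definable language, and (F2) applies.

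Conversely, let $\chi_t:=\ee q\wedge\bigwedge_{i\le t}\neg\nn^iq$. The formula $\chi_t\wedge\nn^{t+1}q$ is satisfiable in $\cf_m$ iff $m=t$. With letters $y_j$ indexed modulo $p$, the formula
\[ \chi_t\wedge y_0\wedge\Box\bigwedge_j(y_j\to\nn y_{j+1})\wedge\Box\bigwedge_{j\not\equiv t}\neg(y_j\wedge\nn q) \]
is satisfiable iff $m\ge t$ and $m\equiv t\pmod p$. The complement of an ultimately periodic set is a finite union of such singletons and progressions. Take for $\varphi$ the negation of the corresponding disjunction. \qed
\end{proof}

\section{Why we let the measure of intransitivity vary}

{\bf View (i).} \emph{Stored protocols.} The length of a stored log is a setting of a system, and it may be changed after a rule has been adopted for reasoning about the system. The spectrum lists the settings for which the rule remains safe.

\smallskip\noindent
{\bf View (ii).} \emph{An outside observer.} An observer may know only that the span of an agent's memory lies in a set $M$. The laws available to the observer form the logic $\bigcap_{m\in M}L_m$. We shall see that its coefficient-free admissible rules are determined by their spectra.

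\smallskip\noindent
{\bf View (iii).} \emph{Expressive power.} Formulas, rules and rules with coefficients all describe the same frames. Since a frame is given by one number, spectra let us compare the three on one scale.

\section{Admissible rules, coefficients, deciding algorithms}

Fix $m$ and a rule $\rr=\varphi/\psi$. Let $P$ be its set of coefficients, and let $\alpha_i\suu\beta_i$ range over its Since-subformulas.

\begin{definition}
A vertex of the graph $G_m(\rr)$ is a pair $(\tau,\bar\delta)$. Here $\tau$ is a set of subformulas of $\rr$ which respects the Boolean operations and contains $\varphi$, each $\delta_i$ belongs to $\{0,\dots,m,\infty\}$, and $\alpha_i\suu\beta_i\in\tau$ iff $\delta_i\ne\infty$. There is an edge $(\tau',\bar\delta')\to(\tau,\bar\delta)$ if $\nn\alpha\in\tau\Leftrightarrow\alpha\in\tau'$ for every subformula $\nn\alpha$, and for every $i$
\[ \delta_i=\begin{cases}0&\text{if }\beta_i\in\tau,\\ \delta_i'+1&\text{if }\beta_i\notin\tau,\ \alpha_i\in\tau,\ \delta'_i<m,\\ \infty&\text{otherwise.}\end{cases} \]
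The {\bf label} of the vertex is $\tau\cap P$. The vertex is {\bf bad} if $\psi\notin\tau$.
\end{definition}

The graph has at most $(2m+4)^{|\rr|}$ vertices, where $|\rr|$ is the length of $\rr$. A \emph{run} is a sequence of vertices $v_a$, indexed by $\mathbb N$ or $\mathbb Z$, with $v_{a+1}\to v_a$ for all $a$.

A valuation making $\varphi$ true everywhere determines a run. At the point $a$, let $\tau$ be the set of true subformulas. Let $\delta_i$ be the least $d\le m$ such that $\beta_i$ holds at $a+d$ and $\alpha_i$ holds on $[a,a+d)$, or $\infty$ if there is none.

\begin{lemma}\label{lrun}
Every run is determined in this way by the valuation read off from the letters in its vertices. In particular, $\rr$ is not valid in $\cf_m$ iff some bad vertex is reachable from a cycle.
\end{lemma}

\begin{proof}
We show by induction on subformulas that membership in $\tau$ agrees with truth. Only $\alpha_i\suu\beta_i$ needs comment. By induction on $d\le m$, the edge condition gives $\delta_i=d$ at $a$ iff $\beta_i$ holds at $a+d$ and $\alpha_i\wedge\neg\beta_i$ holds on $[a,a+d)$. This proves the first claim. The second follows because the graph is finite. \qed
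\end{proof}

Let $Q\supseteq P$ be a finite set of letters. A \emph{local solution} is a local map $h$ from histories over $2^Q$ to vertices such that, for all $s$ and $b$, we have $h(s)\to h(sb)$ and the label of $h(sb)$ is $b\cap P$. The image of $h$ is strongly connected: appending a long suffix of $s'$ to $s$ leads from $h(s)$ to $h(s')$.

\begin{lemma}\label{lsol}
The rule $\rr$ is not admissible in $L_m$ iff some local solution has a bad vertex in its image.
\end{lemma}

\begin{proof}
Let $\sigma\varphi\in L_m$ and $\sigma\psi\notin L_m$, and let $Q$ consist of the letters of $\sigma\varphi$ and $\sigma\psi$. Given $s$, take the valuation in which $0$ has history $s$, and then evaluate each variable $x$ of $\rr$ as $\sigma x$. This makes $\varphi$ true everywhere. Let $h(s)$ be the vertex at $0$ of the resulting run. Then $h$ is a local solution, and it takes a bad value.

Conversely, given $h$, let $\sigma x$ express that $x$ belongs to the first component of $h(s)$, where $s$ is the current history (Lemma \ref{lloc}). Under any valuation, the values of $h$ at the histories of the points form a run. By Lemma \ref{lrun}, $\sigma\varphi$ is true everywhere and $\sigma\psi$ is false wherever the vertex is bad. \qed
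\end{proof}

Call a valuation on $\mathbb Z$ an \emph{isolated counterexample} if it makes $\varphi$ true everywhere and $\psi$ false somewhere, and all points outside some finite interval satisfy the same letters.

\begin{lemma}\label{lfree}
For a rule $\rr$ without coefficients, the following are equivalent:
\begin{enumerate}
\item[(1)] $\rr$ is not admissible in $L_m$;
\item[(2)] some closed path in $G_m(\rr)$ contains a bad vertex and a vertex with a loop;
\item[(3)] $\rr$ has an isolated counterexample for the measure $m$;
\item[(4)] for some $\sigma$, we have $\sigma\psi\notin L_m$ and $\sigma\varphi\in L_{m'}$ for {\bf all} $m'\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1)$\Rightarrow$(2). The image of a local solution is strongly connected, and its value at a constant history has a loop.

(2)$\Leftrightarrow$(3). Extend the closed path in both directions by the loop and apply Lemma \ref{lrun}. Conversely, by locality, the run of an isolated counterexample has one and the same vertex at all points far from the finite interval.

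(2)$\Rightarrow$(4). Let $o=v_0\to\dots\to v_\ell=o$ be the path, where $\ell\ge1$ and $o$ has a loop. For a variable $q$ put
\[ \mu:=\ee q\wedge\nn^{m+1}q\wedge\bigwedge_{i\le m+\ell+1,\ i\ne m+1}\neg\nn^iq. \]
Distinct points satisfying $\mu$ are more than $\ell$ apart. Assign to a point $a$ the vertex $v_i$ if $\mu$ holds at $a+i$ with $0\le i\le\ell$, and the vertex $o$ if there is no such $i$. This is a run. Let $\sigma x$ be the Boolean combination of the formulas $\nn^i\mu$ saying that $x$ belongs to the assigned vertex. Then $\sigma\varphi\in L_m$. Since $\mu$ can be made true at the point $\ell$ of $\cf_m$, we have $\sigma\psi\notin L_m$.

If $m'\ne m$, then $\mu$ is false throughout $\cf_{m'}$, so $\sigma$ gives the variables the constant values they have in $o$. Under a constant valuation $\nn\alpha$ is equivalent to $\alpha$ and $\alpha\suu\beta$ to $\beta$, so truth does not depend on the measure. As $o,o,\dots$ is a run, $\varphi$ is true under this valuation. Hence $\sigma\varphi\in L_{m'}$.

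(4)$\Rightarrow$(1) is immediate. \qed
\end{proof}

We turn to rules with coefficients. For a word $w=w_1\dots w_p$ over $2^P$, a \emph{$w$-path} is a path $v_0\to\dots\to v_p$ in which $v_i$ has label $w_i$ for $1\le i\le p$.

The \emph{merging game} on a set $H$ of vertices starts with two tokens in $H$. In each move the first player names a label, and the second moves each token along an edge to a vertex of $H$ with that label. The second player wins when the tokens coincide.

Conditions (b) and (c) below are modelled on the power-connectedness and cycle-connectedness of \cite{vg}. What matters for us is that pairs suffice in (b) and \emph{short} words suffice in (c). Step 3 of the proof is Krieger's marker construction \cite{kr}, which Salo and T\"orm\"a \cite{st} applied to a related two-sided problem.

\begin{lemma}\label{lcrit}
The rule $\rr$ is not admissible in $L_m$ iff there is a set $H$ of vertices of $G_m(\rr)$ with the following properties, where $n=|H|$ and all paths lie in $H$:
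\begin{enumerate}
\item[(a)] $H$ is strongly connected, contains a bad vertex, and each of its vertices has a successor in $H$ with any prescribed label;
\item[(b)] the second player wins the merging game from every pair of vertices of $H$;
\item[(c)] for each nonempty word $w$ over $2^P$ of length at most $n^3+n$ there is $o\in H$ with a $w$-path from $o$ to $o$, such that every vertex of $H$ has a $w^j$-path to $o$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\rr$ is not admissible, let $H$ be the image of the solution $h$ from Lemma \ref{lsol}. Then (a) holds. With tokens at $h(s)$ and $h(s')$, the second player appends the named labels to both histories and follows $h$. By locality the tokens meet, which gives (b). For (c) take $o=h(\dots www)$.

Conversely, assume (a)--(c). Put $k=n^3+n$ and $B=2^{P\cup\{q\}}$ for a variable $q$, so that $|B|\ge2$. For $b\in B$, a \emph{$b$-map} is a map $H\to H$ sending each vertex to a successor with label $b\cap P$. Such maps exist by (a). To each position $t$ of a two-sided word $(s_t)_{t\in\mathbb Z}$ over $B$ we shall attach an $s_t$-map $g_t$, given by a fixed local function of $\dots s_{t-1}s_t$. We shall do this so that all long enough compositions of consecutive maps are constant.

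\smallskip\noindent\emph{Step 1: merging maps.}
The game has at most $n^2$ positions, so it can be won within $n^2$ moves. Put a token on every vertex and, while reading a word over $B$, merge one pair after another. Tokens on the same vertex move together, and the remaining choices are made in any fixed way. After $n^3$ symbols all tokens coincide.

This gives a map $g_u$ for each nonempty word $u$ of length at most $k$, describing the move made on the last symbol $b$ of $u$. We extend it to unoccupied vertices so that it is a $b$-map. If $|u|\ge n^3$, the maps attached to the successive prefixes of $u$ compose to a constant. The moves after the first $n^3$ are still free, and a bad vertex is reachable from any vertex in fewer than $n$ steps. So we can arrange that for one word $u^*$, with $n^3\le|u^*|\le k$, this constant is bad.

\smallskip\noindent\emph{Step 2: periodic maps.}
A word is primitive if it is not a power of a shorter word. Choose one representative $w=w_1\dots w_p$ from each class of cyclic shifts of primitive words over $B$ of length $p\le k$. Consider the graph on $H\times\mathbb Z_p$ with an edge $(v,i-1)\to(v',i)$ whenever $v\to v'$ and $v'$ has label $w_i\cap P$. By (c), it has a cycle of length $p$ reachable from every $(v,0)$. By (a), this cycle is reachable from every vertex.

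For each vertex choose an outgoing edge which follows the cycle, if the vertex is on it, and otherwise decreases the distance to the cycle. These choices give $w_i$-maps $g_{w,i}$ for $i\in\mathbb Z_p$. The cycle has just one vertex with each second coordinate. Hence any $np$ of these maps with consecutive indices compose to a constant.

\smallskip\noindent\emph{Step 3: signals.}
Call a word of length $2k$ \emph{aperiodic} if it has no period $\le k$. Such words exist, since $|B|\ge2$. List them as $z_1,z_2,\dots$, and mark positions of $(s_t)$ in finitely many stages. At stage $j$, mark each position where an occurrence of $z_j$ ends, unless some position within distance $k$ was marked at an earlier stage.

Occurrences of one aperiodic word are more than $k$ apart, and therefore so are the marks. Every end of an aperiodic word is within distance $k$ of a mark. For some constant $d\ge k$, whether a position is marked depends only on the symbols within distance $d$ of it.

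Call $t$ a \emph{signal} if $t-d$ is marked. This is a local property of $\dots s_{t-1}s_t$. Signals are more than $k$ apart, and if an aperiodic word ends at $t$, there is a signal in $[t,t+2d]$.

\smallskip\noindent\emph{Step 4: the solution.}
Define $g_t$ by the first applicable clause.
\begin{enumerate}
\item[(i)] If there is a signal $t'\in[t-k,t)$, necessarily unique, take $g_u$ for $u=s_{t'+1}\dots s_t$.
\item[(ii)] If $s_{t-2k+1}\dots s_t$ has least period $p\le k$, its last $p$ symbols form a primitive word. This word is $w_{i+1}\dots w_pw_1\dots w_i$ for a unique representative $w$ and a unique $i\in\mathbb Z_p$. Take $g_{w,i}$.
\item[(iii)] Otherwise take a fixed $s_t$-map.
\end{enumerate}
Let $\ell=nk+2k+2d$. We claim that $g_\ell\circ\dots\circ g_1$ is constant for every word $(s_t)$. If there is a signal $t'\in[0,\ell-k]$, then already $g_{t'+k}\circ\dots\circ g_{t'+1}$ is constant by Step 1.

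Otherwise, by Step 3, clause (ii) is used at all $t\in[k,k+nk]$. The windows of length $2k$ at two consecutive such positions overlap in $2k-1$ symbols. If their least periods are $p$ and $p'$, the overlap has period $\gcd(p,p')$ by (F3). It contains a full period of each window, so both windows have this period too, and $p=p'$. Thus one representative $w$ is used throughout, with consecutive indices, and the claim follows from Step 2.

Let $h(s)$ be the constant value of $g_0\circ\dots\circ g_{1-\ell}$. This is a local function of $s$. Composing $\ell+1$ maps shows that $h(sb)=g_1(h(s))$, where $s_1=b$. So $h$ is a local solution. Some history $s$ ends with a signal, and then $h(su^*)$ is bad. By Lemma \ref{lsol}, $\rr$ is not admissible. \qed
\end{proof}

\begin{lemma}\label{lupper}
Given $m$ and $\rr$:
\begin{enumerate}
\item[(1)] non-validity, and non-admissibility when $\rr$ has no coefficients, can be recognized in nondeterministic space $O(|\rr|\log(m+2))$;
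\item[(2)] non-admissibility of an arbitrary rule can be recognized in time $(m+2)^{O(|\rr|)}$ by an algorithm making existential choices followed by universal ones.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemmas \ref{lrun} and \ref{lfree} these are reachability questions in $G_m(\rr)$, for which it suffices to store a constant number of vertices.

(2) Choose $H$ existentially and a word $w$ of length at most $n^3+n$ universally. Condition (a), the reachability game in (b), and condition (c) for this $w$ can all be checked in time polynomial in the size of the graph. \qed
\end{proof}

\section{Rules with prescribed spectra, complexity}

Let $D_m=\{0,\dots,m\}$. A \emph{register} is a symbol ranging over $D_m$. A \emph{test} is a Boolean combination of atoms
\[ u\le v,\qquad u+1=v,\qquad u=0,\qquad u=\max, \]
where $u,v$ are registers and $\max$ denotes $m$. Equality, lexicographic order and lexicographic successor of tuples are tests of polynomial size. A register may serve as a bit, read as $0$ if its value is $0$ and as $1$ otherwise.

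To store registers in a valuation, fix a letter $e$ and put
\begin{align*}
\last&:=e\leftrightarrow\neg\nn e, & \cc\alpha&:=(e\wedge\ee(\neg e\wedge\alpha))\vee(\neg e\wedge\ee(e\wedge\alpha)),\\
\jj\alpha&:=\Diamond(\last\wedge\nn\alpha), & W_0&:=\cc\top,\qquad W_{j+1}:=W_0\wedge\jj W_j.
\end{align*}
A \emph{segment} is an interval $[a,a+m]$ in which $\last$ holds at $a+m$ and nowhere else. The \emph{value} of a letter $x$ in this segment is the least $i$ such that $x\vee\last$ holds at $a+i$. To \emph{write} the value $i$ means to make $x$ true at $a+i$ and false in the rest of the segment.

Given a point $a$, cut $[a,\infty)$ into consecutive intervals $I_0,I_1,\dots$ of $m+1$ points each. Then $W_0$ holds at $a$ iff $I_0$ is a segment. In that case $\jj\alpha$ holds at $a$ iff $\alpha$ holds at $a+m+1$. So $W_j$ holds at $a$ iff $I_0,\dots,I_j$ are all segments. We write $x^{(i)}$ for the value of $x$ in $I_i$.

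\begin{lemma}\label{ltest}
Let $j\le4$, and let $\Theta$ be a test in values $x^{(i)}$ with $1\le i\le j$. There is a formula $[\Theta]$, of size $O(|\Theta|)$ and independent of $m$, which is equivalent to $\Theta$ at every point where $W_j$ holds.
\end{lemma}

\begin{proof}
Let $W_j$ hold at $a$. For $c\in I_0$, the formula $\cc\alpha$ holds at $c$ iff $c+m+1$ is the first point of $I_1$ satisfying $\alpha$. By induction on $i$, the formula $\cc^i(x\vee\last)$ holds at exactly one point of $I_0$, namely $a+x^{(i)}$. Let $\mu$ and $\nu$ be these formulas for two values $u$ and $v$. The four kinds of atoms are expressed at $a$ by
\[ (\neg\nu)\suu\mu,\qquad\Diamond(\mu\wedge\neg\last\wedge\nn\nu),\qquad\mu,\qquad\Diamond(\mu\wedge\last), \]
respectively. \qed
\end{proof}

A \emph{register system} consists of tests $\mathit{Init}(\bar u)$, $\mathit{Step}(\bar u,\bar v)$ and $\mathit{Acc}(\bar u)$. A \emph{computation} over $D_m$ is a nonempty sequence of tuples whose first member satisfies $\mathit{Init}$ and whose consecutive members satisfy $\mathit{Step}$. It is \emph{accepting} if it is finite and its last member satisfies $\mathit{Acc}$. To the system we attach the following rule, in which $e,g,\bar x$ are variables:
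\[ \frac{g\to W_2\wedge\bigl([\mathit{Acc}(\bar x^{(1)})]\vee([\mathit{Step}(\bar x^{(1)},\bar x^{(2)})]\wedge\jj g)\bigr)}{\neg\bigl(g\wedge[\mathit{Init}(\bar x^{(1)})]\bigr)}. \]

\begin{lemma}\label{lsys}
This rule is not valid in $\cf_m$ iff there is an accepting or an infinite computation over $D_m$. It is not admissible in $L_m$ iff there is an accepting computation over $D_m$.
\end{lemma}

\begin{proof}
Suppose the premiss holds everywhere and the conclusion fails at $a$. Following the premiss from $a$ in jumps of $m+1$, we read off an accepting or an infinite computation. In the second case $e$ changes value infinitely often, which is impossible in an isolated counterexample.

Conversely, take such a computation $\bar u_1,\bar u_2,\dots$, and let $a=0$. Make $e$ true on $I_0,I_2,I_4,\dots$, stopping after $I_{2T}$ if the computation has finite length $T$. For each member $\bar u_t$, write it as the values of $\bar x$ in $I_t$ and make $g$ true at the first point of $I_{t-1}$. Let everything else be false. This refutes the rule. For a finite computation the same valuation on $\mathbb Z$ is an isolated counterexample, since the premiss holds wherever $g$ is false. It remains to apply Lemma \ref{lfree}. \qed
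\end{proof}

\begin{theorem}\label{tcs}
Let $V,A$ be sets of positive integers. There is a rule $\rr$ without coefficients with $\Val(\rr)=V$ and $\Adm(\rr)=A$ iff $V\subseteq A$ and both sets are context-sensitive. In particular, the sets $\Adm(\rr)$ for such rules are exactly the context-sensitive sets.
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{lupper}(1) and (F1).

For sufficiency, we first note that for every context-sensitive $X$ some register system has an accepting computation over $D_m$ exactly when $m\in X$. This is the usual simulation of space by counters \cite{fmr}. The two halves of a tape of length $O(\log m)$ are coded by integers below $(m+1)^c$, for a constant $c$. Each step of the machine is carried out by increments, decrements and zero tests on a fixed number of such counters. A counter occupies $c$ registers, the control state occupies a fixed number of bits, and the input is available as $\max$. We can also exclude infinite computations, by adding a step counter with as many registers as the system itself and blocking when it overflows.

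By (F1), there are such systems for the complements of $A$ and of $V$. Change the second so that it loops forever instead of accepting. Join the two systems by a bit which is chosen initially and never changes. The result has an accepting computation iff $m\notin A$, and an infinite one iff $m\notin V$. Since $V\subseteq A$, Lemma \ref{lsys} gives the required rule. \qed
\end{proof}

For example, some rule is valid in no $\cf_m$ and is admissible exactly for prime $m$. Also, for every coefficient-free rule there is another which is admissible exactly when the first is not.

We now allow coefficients. Consider a test $\Theta(\bar p,\bar x;\bar p',\bar x')$. We regard $\bar p$ as the current input, $\bar x$ as the current output, and the primed tuples as the preceding input and output. A \emph{local strategy} for $\Theta$ over $D_m$ is a local map $f$ from histories of input tuples to output tuples such that
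\[ \Theta(b,f(sb);s_0,f(s))\quad\text{for all }s,b. \]
Taking $e,\bar p$ to be coefficients and $\bar x$ to be variables, put
\[ \varphi_\Theta:=W_4\to[\Theta(\bar p^{(2)},\bar x^{(1)};\bar p^{(4)},\bar x^{(3)})]. \]

\begin{lemma}\label{ltrans}
The formula $\varphi_\Theta$ is unifiable in $L_m$ iff $\Theta$ has a local strategy over $D_m$.
\end{lemma}

\begin{proof}
Let $\sigma\varphi_\Theta\in L_m$. Given a history $s$, form the intervals $I_j$ from the point $0$. Make $e$ true on the even intervals, write $s_{-j}$ as the values of $\bar p$ in $I_{2j+2}$ for $j\ge0$, and let everything else be false. Let $f(s)$ be the tuple of values in $I_1$ of the variables $\bar x$, evaluated as $\sigma\bar x$. Then $f$ is local. The valuation for $sb$ from $I_3$ onwards is a shift of the valuation for $s$ from $I_1$ onwards. So the truth of $\sigma\varphi_\Theta$ at $0$ in the valuation for $sb$ gives $\Theta(b,f(sb);s_0,f(s))$.

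Conversely, let $f$ be a local strategy, and consider any valuation of the coefficients. For a point $c$, cut $[c+1,\infty)$ into intervals $I'_1,I'_2,\dots$ of $m+1$ points. Define a history $s^c$ as follows: $s^c_{-j}$ is the tuple of values of $\bar p$ in $I'_{2j+1}$ if $I'_1,\dots,I'_{2j+1}$ are all segments, and is the zero tuple otherwise.

Declare $x_i$ true at $a$ iff $\last$ holds somewhere in $[a,a+m]$ and, for the least such point $c$,
\[ a=c-m+f(s^c)_i. \]
This is a local property of the history of $a$, so it is expressed by a formula $\sigma x_i$. In a segment ending at $c$, the tuple of values of $\bar x$ is then $f(s^c)$.

Suppose $W_4$ holds at some point, and let $c$ and $c'$ be the ends of its intervals $I_1$ and $I_3$. Then $s^{c'}$ ends with $\bar p^{(4)}$, and $s^c$ is $s^{c'}$ followed by $\bar p^{(2)}$. As $f$ is a strategy, the test in $\varphi_\Theta$ holds. Hence $\sigma\varphi_\Theta\in L_m$. \qed
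\end{proof}

The next lemma is the colour reduction of Cole and Vishkin \cite{cv}, adapted to words in which neighbouring symbols may be equal.

\begin{lemma}\label{lcol}
For every finite alphabet there is a local map $\mathit{col}$ from histories to $\{0,1\}^4$ such that $\mathit{col}(sb)\ne\mathit{col}(s)$ whenever $b\ne s_0$.
\end{lemma}

\begin{proof}
A binary code of the last symbol gives such a map $C$ into $\{0,1\}^j$ for some $j\ge4$. Suppose $j\ge5$. Put $C'(sb)=*$ if $C(sb)=C(s)$. Otherwise put $C'(sb)=(i,C(sb)_i)$, where $i$ is the first coordinate at which they differ.

If $b\ne s_0$, the second case applies. The value $C'(s)$ is either $*$ or of the form $(i',C(s)_{i'})$, so it differs from $C'(sb)$. The map $C'$ is local and has at most $2j+1\le2^{j-1}$ values. Repeat until $j=4$. \qed
\end{proof}

A \emph{normal sentence} has the form
\[ \Phi=\exists R\ \forall Y\ \exists\bar a\ \theta\bigl(\bar a;R(\bar t_1),\dots,R(\bar t_l);Y(\bar t_1),\dots,Y(\bar t_l)\bigr). \]
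Here $R$ and $Y$ range over $c$-ary relations on $D_m$, each $\bar t_j=\bar t_j(\bar a)$ is a $c$-tuple of registers from $\bar a$, and $\theta$ is a test whose last $2l$ arguments are bits.

In the next proof, constant inputs force a local strategy to commit to one relation $R$, and periodic inputs force it to answer every $Y$.

\begin{lemma}\label{lhard}
From a normal sentence $\Phi$ one can construct in polynomial time a formula $\varphi$ with coefficients such that $\Un(\varphi)=\{m:D_m\models\Phi\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{ltrans}, it suffices to give a test $\Theta$ which has a local strategy over $D_m$ iff $D_m\models\Phi$.

An input is a $c$-tuple $\bar b$ together with a bit $y$; informally, it asserts that $Y(\bar b)=y$. An output consists of two bits $z$ and $\varepsilon$, a colour $\kappa\in\{0,1\}^4$, and a \emph{certificate} $\gamma=(\bar a,\bar\rho,\bar\eta)$ with $\bar\rho,\bar\eta\in\{0,1\}^l$. The input \emph{contradicts} $\gamma$ if $\bar t_j(\bar a)=\bar b$ and $\eta_j\ne y$ for some $j$. Let $\cont$ say that $\bar b'$ is lexicographically smaller than $\bar b$. The test $\Theta$ is the conjunction of:
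\begin{enumerate}
\item[(1)] $\theta(\bar a;\bar\rho;\bar\eta)$;
\item[(2)] if $\bar b=\bar b'$, then $z=z'$;
\item[(3)] for each $j$, if $\bar t_j(\bar a')=\bar b$, then $\rho'_j=z$;
\item[(4)] if $\cont$, then $\gamma=\gamma'$ and $\kappa=\kappa'$;
\item[(5)] $\varepsilon=1$ iff either $(\bar b,y)$ contradicts $\gamma$, or $\cont$ holds and $\varepsilon'=1$;
\item[(6)] if $\cont$ fails and $\varepsilon'=1$, then $\kappa\ne\kappa'$.
\end{enumerate}

\noindent\emph{From a strategy to the sentence.}
Let $f$ be a local strategy. Define $R(\bar b)$ to be the bit $z$ output on the constant history with symbol $(\bar b,0)$. Take any history, with certificate $(\bar a,\bar\rho,\bar\eta)$, and append copies of $(\bar t_j(\bar a),0)$. After the first copy, $z=\rho_j$ by (3). Afterwards $z$ does not change, by (2), and by locality it eventually equals $R(\bar t_j(\bar a))$. So every certificate output by $f$ satisfies $\rho_j=R(\bar t_j(\bar a))$ for all $j$.

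Given $Y$, let $w$ list all pairs $(\bar b,Y(\bar b))$ in lexicographic order, and let $s=\dots www$. Read one more copy of $w$ after $s$. The condition $\cont$ fails at its first symbol and holds at all the others. By (4), the certificate $\gamma$ and the colour are constant along this copy. Since $sw=s$, they are the certificate and colour of $f(s)$. Thus the colour did not change at the first symbol, and (6) gives $\varepsilon=0$ in $f(s)=f(sw)$. By (5), no symbol of $w$ contradicts $\gamma$, so $\eta_j=Y(\bar t_j(\bar a))$ for all $j$. By (1), $\bar a$ is a witness for $R$ and $Y$.

\smallskip\noindent\emph{From the sentence to a strategy.}
Let $R$ witness $\Phi$. A \emph{block} is a nonempty word of inputs in which $\bar b$ strictly increases. There are finitely many blocks. For a block $w$, let $Y_w$ be the set of tuples listed in $w$ with bit $1$. Choose a witness $\bar a$ for $R$ and $Y_w$, and let $\gamma(w)$ consist of $\bar a$, the bits $R(\bar t_j(\bar a))$ and the bits $Y_w(\bar t_j(\bar a))$. A tuple occurs at most once in $w$, so no symbol of $w$ contradicts $\gamma(w)$.

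Cut a history into maximal blocks $\dots w_{-2}w_{-1}w_0$, and let $(\bar b,y)$ be its last symbol. Output
\[ z=R(\bar b),\qquad\gamma=\gamma(w_{-1}),\qquad\kappa=\mathit{col}(\dots w_{-2}w_{-1}), \]
where $\mathit{col}$ is given by Lemma \ref{lcol} for the alphabet of blocks. Put $\varepsilon=1$ iff some symbol of $w_0$ contradicts $\gamma$. This map is local because blocks have bounded length, and it satisfies (1)--(5) by construction.

For (6), suppose that $\varepsilon=1$ and the next input starts a new block. Some symbol of $w_0$ contradicts $\gamma(w_{-1})$, so $w_0\ne w_{-1}$. Hence the new colour $\mathit{col}(\dots w_{-1}w_0)$ differs from the old one. \qed
\end{proof}

\begin{theorem}\label{tcoef}
With coefficients allowed, the sets $\Un(\varphi)$ are exactly the $\Sigma_2^E$ sets, and the sets $\Adm(\rr)$ are exactly the $\Pi_2^E$ sets.
\end{theorem}

\begin{proof}
The set $\Un(\varphi)$ is the complement of $\Adm(\varphi/\bot)$. For a fixed rule the time bound in Lemma \ref{lupper}(2) is polynomial in $m$, which gives both upper bounds.

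By Lemma \ref{lhard}, it remains to define each $X\in\Sigma_2^E$ by a normal sentence. We use the construction of Fagin \cite{fa} and Stockmeyer \cite{sto}. Write $m\in X$ as $\exists x\forall y\,T(m,x,y)$. We may assume that $x,y$ have length $(m+1)^i$ for a constant $i$, and that $T$ is computed by a deterministic one-tape machine with $1^m,x,y$ on separate tracks. Index the rows and columns of its computation table by tuples over $D_m$ of a fixed length, in lexicographic order.

Let $R$ code $x$, and let $Y$ code $y$ together with a candidate table. Extra coordinates serve to pack several relations into one and to equalize arities. The statement that the table is correct and rejecting consists of conditions on the first row, on neighbouring cells and on the last row. It therefore has the form $\forall\bar a\,\neg\theta$, with $\theta$ as in a normal sentence. Then $m\in X$ iff $D_m\models\exists R\,\forall Y\,\exists\bar a\,\theta$. \qed
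\end{proof}

For example, some formula is unifiable in $L_m$ exactly when there is a projective plane of order $m$. More generally, every spectrum of a first-order sentence lies in $\Sigma_2^E\cap\Pi_2^E$, and so occurs both as $\Un(\varphi)$ and as $\Adm(\rr)$.

\begin{theorem}\label{tcompl}
Fix any $m\ge1$. Admissibility in $L_m$ of rules without coefficients is PSPACE-complete. With an unrestricted number of coefficients, unifiability is $\Sigma_2^{\exp}$-complete and admissibility is $\Pi_2^{\exp}$-complete. The same holds if $m$ is part of the input, in binary, and also for the logic of $\nn$ alone.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma \ref{lupper} and Savitch's theorem.

A polynomial-space machine on a given input is described by a register system of polynomial size, with one register for each bit of a configuration. So Lemma \ref{lsys} gives PSPACE-hardness. In a sentence from (F4), represent subsets of $n$ by $n$-tuples over $\{0,\max\}$, and add to $\theta$ the condition that each coordinate of each $t_j$ is $0$ or $\max$. The result is a normal sentence which has the original truth value over every $D_m$. So Lemma \ref{lhard} gives the other lower bounds.

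By Lemma \ref{lloc}, a rule without $\suu$ is admissible in the logic of $\nn$ iff it is admissible in $L_1$. In $L_1$ we may replace $\alpha\suu\beta$ by $\beta\vee(\alpha\wedge\nn\beta)$. The formulas in our reductions have bounded temporal depth, so this increases their size only by a constant factor. \qed
\end{proof}

\section{Applications: knowledge and the span of an agent's memory}

{\bf (i) The span is unknown.} For a nonempty set $M$ of positive integers put $L_M=\bigcap_{m\in M}L_m$.

\begin{theorem}\label{tlimit}
A rule $\rr$ without coefficients is admissible in $L_M$ iff $M\subseteq\Adm(\rr)$. Admissibility of such rules in $L_M$ is decidable iff $M$ is finite. If $M$ consists of all positive integers, then $L_M$ is decidable and this admissibility problem is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
A rule admissible in each of several logics is admissible in their intersection. If $\rr$ is not admissible in some $L_m$ with $m\in M$, the substitution of Lemma \ref{lfree}(4) shows that it is not admissible in $L_M$. This proves the first claim, and decidability for finite $M$.

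Given a deterministic two-counter machine, take the register system which runs it from zero counters, blocks if a counter would exceed $m$, and accepts when the machine halts. If the machine halts, the rule of Lemma \ref{lsys} is inadmissible for all large $m$. Otherwise it is admissible for all $m$. So for any infinite $M$, the rule is admissible in $L_M$ iff the machine does not halt, which is a $\Pi^0_1$-complete problem.

If $M$ consists of all positive integers, the condition $M\subseteq\Adm(\rr)$ is $\Pi^0_1$ by Lemma \ref{lupper}, and $L_M$ is decidable by Theorem \ref{tform}. \qed
\end{proof}

\noindent{\bf (ii) The span is enlarged.} Among the knowledge operations of \cite{r14} are $K_2\varphi=\Box\varphi$ and $K_\psi\varphi=\varphi\suu\psi$. They do not use $\nn$, and coefficient-free rules built from them have much simpler spectra.

\begin{theorem}
Let $\rr$ contain neither $\nn$ nor coefficients. If $\rr$ is admissible in $L_{m+1}$, then it is admissible in $L_m$. Thus $\Adm(\rr)$ is an initial segment of the positive integers.
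\end{theorem}

\begin{proof}
The map $\pi(a)=a-\lfloor a/(m+1)\rfloor$ on $\mathbb Z$ is monotone, onto and finite-to-one, and $\pi(a+m+1)=\pi(a)+m$. Given a valuation for the measure $m$, define one for the measure $m+1$ by giving $a$ the letters of $\pi(a)$.

By induction, a formula without $\nn$ has the same value at $a$ and at $\pi(a)$. Indeed, a witness $c$ for $\alpha\suu\beta$ at $a$ gives the witness $\pi(c)$ at $\pi(a)$. A witness $c'$ at $\pi(a)$ gives, as a witness at $a$, the least $c\ge a$ with $\pi(c)=c'$. So an isolated counterexample for $m$ yields one for $m+1$, and Lemma \ref{lfree} applies. \qed
\end{proof}

Thus a longer memory never makes such a rule admissible. Once $\nn$ is allowed, Theorem \ref{tcs} shows that admissibility can be lost and regained in any context-sensitive pattern.

\section{Open problems}

The number of coefficients in Lemma \ref{lhard} grows with the sentence. We do not know which spectra arise from a single coefficient, nor the exact complexity in that case for fixed $m$. It would also be interesting to classify spectra by the number of Since-subformulas, and to describe the spectra of rules with coefficients but without $\nn$.

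Two other natural questions are equivalent, by our results, to questions in complexity theory. Admissibility spectra of rules with coefficients are closed under complement iff $\Sigma_2^E=\Pi_2^E$. Coefficients give new admissibility spectra iff some $\Pi_2^E$ set is not context-sensitive, which would imply $\mathrm{NL}\ne\mathrm{NP}$.

\begin{thebibliography}{99}

\bibitem{aelp} Alur R., Etessami K., La Torre S., Peled D. Parametric temporal logic for ``model measuring''. ACM Trans. Comput. Logic 2 (2001), 388--407.

\bibitem{ahv} Alur R., Henzinger T., Vardi M. Parametric real-time reasoning. STOC 1993, 592--601.

\bibitem{bbls} Bene\v{s} N., Bezd\v{e}k P., Larsen K.G., Srba J. Language emptiness of continuous-time parametric timed automata. ICALP 2015; arXiv:1504.07838.

\bibitem{bu} B\"uchi J.R. Weak second-order arithmetic and finite automata. Z. Math. Logik Grundlagen Math. 6 (1960), 66--92.

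\bibitem{ch} Chagrov A.V. A decidable modal logic with the undecidable admissibility problem for inference rules. Algebra and Logic 31 (1992).

\bibitem{cv} Cole R., Vishkin U. Deterministic coin tossing with applications to optimal parallel list ranking. Information and Control 70 (1986), 32--53.

\bibitem{fa} Fagin R. Generalized first-order spectra and polynomial-time recognizable sets. SIAM--AMS Proceedings 7 (1974), 43--73.

\bibitem{fw} Fine N.J., Wilf H.S. Uniqueness theorems for periodic functions. Proc. Amer. Math. Soc. 16 (1965), 109--114.

\bibitem{fmr} Fischer P.C., Meyer A.R., Rosenberg A.L. Counter machines and counter languages. Math. Systems Theory 2 (1968), 265--283.

\bibitem{gh} Ghilardi S. Unification in intuitionistic logic. J. Symbolic Logic 64 (1999), 859--880.

\bibitem{vg} van Gool S. Unification for temporal logic via duality and automata. Abstract, TACL 2024.

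\bibitem{im} Immerman N. Nondeterministic space is closed under complementation. SIAM J. Comput. 17 (1988), 935--938.

\bibitem{je} Je\v{r}\'abek E. Rules with parameters in modal logic II. Ann. Pure Appl. Logic 171 (2020); arXiv:1905.13157.

\bibitem{js} Jones N.D., Selman A.L. Turing machines and the spectra of first-order formulas. J. Symbolic Logic 39 (1974), 139--150.

\bibitem{kr} Krieger W. On the subsystems of topological Markov chains. Ergodic Theory Dynam. Systems 2 (1982), 195--202.

\bibitem{pa} Pawlowski P. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898 (2026).

\bibitem{r84} Rybakov V.V. A criterion for admissibility of rules in the modal system S4 and the intuitionistic logic. Algebra and Logic 23 (1984), 369--384.

\bibitem{r08} Rybakov V.V. Linear temporal logic with until and next, logical consecutions. Ann. Pure Appl. Logic 155 (2008), 32--45.

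\bibitem{r14} Rybakov V.V. Linear non-transitive temporal logic, knowledge operations, algorithms for admissibility. arXiv:1406.2783 (2014).

\bibitem{r16} Rybakov V.V. Non-transitive linear temporal logic and logical knowledge operations. J. Logic Comput. 26 (2016), 945--958.

\bibitem{st} Salo V., T\"orm\"a I. Category theory of symbolic dynamics. Theoret. Comput. Sci. 567 (2015), 21--45.

\bibitem{sto} Stockmeyer L.J. The polynomial-time hierarchy. Theoret. Comput. Sci. 3 (1976), 1--22.

\bibitem{sz} Szelepcs\'enyi R. The method of forced enumeration for nondeterministic automata. Acta Informatica 26 (1988), 279--284.

\bibitem{wz} Wolter F., Zakharyaschev M. Undecidability of the unification and admissibility problems for modal and description logics. ACM Trans. Comput. Logic 9(4) (2008).

\end{thebibliography}

\end{document}
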